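\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ssim}{\sigma_{sim}}
\newcommand{\sn}{\sigma_{noise}}
\newcommand{\eps}{\varepsilon}

\title{When Similarity Cancels Noise: Real Zeros of the Characteristic Function and Communication in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, sampled clients often add noise to their gradients before sending them. Under Hessian and gradient similarity, the leading term of the known communication bound is $(\ssim^2+\sn^2)/(\mu\eps)$, so the noise is paid for in full however similar the data are. We ask when a server that knows the law of the noise can do better. For uniform noise, the optimal numerator is $\ssim^2+\ssim\sn$. For every bounded noise density with exponential tails, we determine the high-accuracy complexity up to absolute constants, and express the share of the variance that similarity cannot cancel through the real zeros of the characteristic function. For symmetric truncated laws this gives a dichotomy. The product $\ssim\sn$ is attainable if all zeros are real and at most double; otherwise every method pays a constant multiple of $\sn^2$. For example, Laplace noise truncated at $1.35$ scale lengths can be cancelled, and Laplace noise truncated at $1.36$ cannot.
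\end{abstract}

\section{Introduction}
When a training set is spread over many devices, empirical risk minimization takes the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big[r(x)=\frac1M\sum_{m=1}^M r_m(x)\Big].
\end{equation}
Here $r_1$ is the loss on the data of the server and $r_2,\dots,r_M$ are the losses of the clients. The scarce resource is communication, and it can be saved when the local datasets resemble each other. The server then takes proximal steps on $r_1$ and consults the clients only to correct for $r-r_1$. Resemblance is measured by a bound $\delta$ on the differences of the Hessians, or by a bound $\ssim$ on the differences of the gradients.

A second concern is privacy, for which clients add noise of total variance $\sn^2$ to their messages. Bylinkin, Degtyarev and Beznosikov \cite{aseg} brought both similarities, client sampling and noise together in the method \texttt{ASEG}. For a $\mu$-strongly convex objective, their bound on the number of client messages is
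\begin{equation}\label{eq:aseg}
\mathcal O\Big(\Big(\sqrt{\frac\delta\mu}+\zeta\frac{\delta^2}{\mu^2}\Big)\log\frac1\eps+\frac{\ssim^2+\sn^2}{\mu\eps}\Big).
\end{equation}
The parameter $\zeta$ is defined in Assumption~\ref{ass:sim}; we take one client per round and omit their normalization by $M$. They propose Gaussian or uniform noise, analyze the two in the same way, and use uniform noise in their experiments.

In \eqref{eq:aseg}, similarity has no effect on the cost of the noise. Yet this noise is part of the protocol, so the server knows its law. By similarity, the server also knows approximately which gradient the noise was added to. It cannot simply ask for the same gradient again, because the next message comes from another client. This leads to our question: \emph{for which noise laws can similarity reduce the term $\sn^2/(\mu\eps)$, and by how much?}

\section{Related Works}
The question touches three areas, which we review in turn.

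\subsection{Distributed Methods under Similarity}
Hessian similarity was exploited in \cite{dane}. The lower bound of order $\sqrt{\delta/\mu}\log(1/\eps)$ rounds \cite{arjevani} is attained by \texttt{Accelerated ExtraGradient} \cite{aeg}. With client sampling and variance reduction, $\tilde{\mathcal O}(M+M^{3/4}\sqrt{\delta/\mu})$ messages suffice \cite{svrp,svrs}; see \cite{wang} for recent bounds under capped participation. These methods use exact gradients and return to each client many times. In \texttt{ASEG}, and in the later stochastic method of \cite{separation}, randomness enters through its variance. We know of no improvement of the last term of \eqref{eq:aseg} for a specific noise law when clients are sampled from a large population.

\subsection{Privacy Noise and Dithering}
Gaussian noise is standard in private training \cite{abadi}, and truncated Laplace noise is studied in \cite{geng}. Uniform noise also arises in compression \cite{hegazy}. It is classical that rounding after a uniform dither is unbiased, and Schuchman's condition on dithers is stated through zeros of the characteristic function \cite{schuchman}. The variance bound for rounding that we use is that of \texttt{QSGD} \cite{qsgd}, and quantizing a difference from a reference vector is the idea of \texttt{DIANA} \cite{diana}. In those works the sender quantizes to save bits. Here the messages are fixed, and the receiver transforms them to reduce variance.

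\subsection{Stochastic Optimization and Estimation}
The usual lower bounds for stochastic optimization choose a hard noise law \cite{agarwal}, as do the recent refinements \cite{marsden,jiang}. For a known regular law and no heterogeneity, Polyak and Tsypkin \cite{polyak} apply a nonlinearity to the gradient and replace the variance by the inverse Fisher information. For estimating a single location under a known unimodal law, the rate is given, up to logarithms, by the Hellinger modulus \cite{compton}. Neither quantity answers our question: all truncated Laplace laws have infinite Fisher information, and their Hellinger moduli have the same order.

Our proofs use two classical statistical ideas. One is the duality between unbiased estimators and least favorable perturbations \cite{barankin,vaart,dual}. The other is that unbiased estimators of zero in a location family come from zeros of the characteristic function \cite{ghosh,mattner}. Laws whose characteristic function has only real zeros go back to P\'olya and to the Lee--Yang theorem; see the survey \cite{newman}.

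\section{Our Contribution}
$\bullet$ \textbf{A faster method.} For uniform noise, the server rounds each message to a lattice centered at its own gradient. This replaces $\sn^2$ by $\ssim\sn$ in the leading term of \eqref{eq:aseg}. The resulting bound is optimal in both similarity parameters, up to an additive logarithmic term (Corollary~\ref{cor:dichotomy}).

$\bullet$ \textbf{Complexity for a general law.} For every bounded density with exponential tails, a one-dimensional variational problem determines the high-accuracy complexity up to absolute constants (Corollary~\ref{cor:main}). The lower bound covers all adaptive randomized servers.

$\bullet$ \textbf{Which noise can be cancelled.} We compute the limit of this variational problem as $\ssim/\sn\to0$ (Theorem~\ref{th:zeros}). For a broad class of compactly supported laws, the limit vanishes exactly when the Fisher information is infinite and all zeros of the characteristic function are real and at most double (Theorem~\ref{th:criterion}).

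$\bullet$ \textbf{A sharp threshold.} For truncated laws only two rates are possible (Theorem~\ref{th:rate}). We locate the transition between them for truncated Laplace noise (Proposition~\ref{prop:laplace}).

\section{Decoded Version of Stochastic ExtraGradient}
A client $m$ that is queried at $x$ returns
\begin{equation}\label{eq:message}
Y=\nabla r_m(x)+\gamma\boldsymbol\xi,\qquad \gamma=\sn/\sqrt d>0.
\end{equation}
The vector $\boldsymbol\xi$ is drawn afresh. Its coordinates are independent copies of a random variable $\xi$ with density $p$, mean $0$ and variance $1$.

\begin{definition}
A \emph{decoder} is a Borel function $\psi\colon\R\to\R$ with $\E\psi(u+\xi)=u$ for all $u\in\R$. For $h>0$, put
\begin{equation}\label{eq:K}
K_p(h)=\inf_{\psi\ \mathrm{decoder}}\ \sup_{u\in\R}\ \frac{\E\psi(u+\xi)^2}{1+u^2/h^2}.
\end{equation}
\end{definition}

Algorithm~\ref{alg} applies a decoder coordinatewise to the difference between the message and the gradient of the server. Apart from this, it is a stochastic proximal extragradient method \cite{hpe,aeg,aseg} with standard restarts. Since the clients behave as in \eqref{eq:message}, every privacy guarantee of a single message is preserved. Each stage is tuned to the quantity
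\[
\sigma_\Delta^2=\ssim^2+\zeta\delta^2\Delta/\mu,
\]
which measures the dissimilarity of gradients at points of accuracy $\Delta$.

\begin{algorithm}[ht]
\caption{\texttt{Decoded Stochastic ExtraGradient}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $z_0$ with $\|z_0-x_*\|\le R$, accuracy $\eps$, $J=\lceil\log_2(\mu R^2/\eps)\rceil$
\For{$\Delta=2^J\eps,\,2^{J-1}\eps,\dots,\eps$}
\State $h=\sigma_\Delta/\sn$, $A=2K_p(h)$; choose a decoder $\psi$ whose supremum in \eqref{eq:K} is at most $A$
\State $\theta=\min\{1/\mu,\ \Delta/(160A\sn^2)\}$, $\beta=1-\theta\mu/4$, $T=\lceil 8/(\theta\mu)\rceil$
\For{$k=0,\dots,T-1$}
\State Find $x_k$ with $\|\theta\nabla r_1(x_k)+x_k-z_k\|\le\frac12\|x_k-z_k\|$\label{line:prox}
\State Draw a client uniformly from $\{2,\dots,M\}$ and receive its message $Y_k$ at $x_k$
\State $g_k=\nabla r_1(x_k)+\frac{M-1}{M}\,\gamma\,\psi\big((Y_k-\nabla r_1(x_k))/\gamma\big)$
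\State $z_{k+1}=z_k-\theta g_k$
\EndFor
\State $\bar x=\sum_{k<T}\beta^{T-1-k}x_k\big/\sum_{k<T}\beta^{T-1-k}$, \quad $z_0\leftarrow z_T$
\EndFor
\State \textbf{Output:} $\bar x$
\end{algorithmic}
\end{algorithm}

Line~\ref{line:prox} needs no communication. It is satisfied by the minimizer of $r_1(x)+\frac1{2\theta}\|x-z_k\|^2$, and it allows this subproblem to be solved inexactly.

\section{Theoretical Analysis}
We keep the assumptions of \cite{aseg} on the losses and write $x_*$ for the solution of \eqref{eq:problem}.

\begin{assumption}\label{ass:convex}
All $r_m$ are twice continuously differentiable, $r$ is $\mu$-strongly convex, and $r_1$ is convex with Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{ass:sim}
For all $m\in\{1,\dots,M\}$ and $x\in\R^d$,
\[
\|\nabla^2r_m(x)-\nabla^2r(x)\|\le\delta,\qquad
\|\nabla r_m(x)-\nabla r(x)\|^2\le\ssim^2+2\zeta\delta^2\|x-x_*\|^2,
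\]
where $\delta\ge\mu>0$, $\zeta\in[0,1]$ and $\ssim+\zeta>0$.
\end{assumption}

\begin{assumption}\label{ass:noise}
Messages have the form \eqref{eq:message}, and $p(y)\le Ce^{-|y|/C}$ for some $C>0$.
\end{assumption}

One \emph{communication} proceeds as follows. A client index is drawn uniformly, independently of the past, and shown to the server. The server chooses a point and receives \eqref{eq:message}. It knows $r_1$, $p$, all parameters, and a point within distance $R$ of $x_*$; its computation is unrestricted and may be randomized. Let $N_p(\eps)$ be the least $N$ such that, for each $d$ and $M$, some server with $N$ communications guarantees $\E r(\hat x)-r(x_*)\le\eps$ on all problems satisfying Assumptions~\ref{ass:convex}--\ref{ass:noise}. Like \eqref{eq:aseg}, this is a worst case over $d$ and $M$. Throughout, the three assumptions are in force and $\eps\le\mu R^2/80$.

\begin{proposition}\label{prop:basic}
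We have $h^2\le K_p(h)\le\max\{1,h^2\}$. The function $K_p(h)$ is nondecreasing and $K_p(h)/h^2$ is nonincreasing. For uniform noise, $K_p(h)\le h^2+\sqrt3\,h$.
\end{proposition}
\begin{proof}
For the lower bound, use Jensen's inequality and let $u\to\infty$. For the upper bound, take $\psi(y)=y$. Monotonicity holds because $1+u^2/h^2$ decreases and $h^2+u^2$ increases with $h$.

Let $\xi$ be uniform on $(-c,c)$, $c=\sqrt3$, and let $\psi$ round to the nearest multiple of $2c$. Write $u=2c(k+f)$ with $k\in\mathbb Z$ and $f\in[0,1)$. Then $\psi(u+\xi)$ equals $2c(k+1)$ with probability $f$ and $2ck$ otherwise. Its mean is $u$, and its variance is $4c^2f(1-f)\le2c|u|$. It remains to use
\begin{equation}\label{eq:amgm}
2|u|\le h(1+u^2/h^2),\qquad u^2\le h^2(1+u^2/h^2).
\end{equation}
\end{proof}

The next theorem bounds the cost of the algorithm in terms of $K_p$.

\begin{theorem}\label{th:upper}
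Algorithm~\ref{alg} returns $\bar x$ with $\E r(\bar x)-r(x_*)\le\eps$. Its number of communications is at most
\[
\sum_{j=0}^J\Big(9+2560\,K_p\Big(\frac{\sigma_{2^j\eps}}{\sn}\Big)\frac{\sn^2}{\mu\,2^j\eps}\Big).
\]
\end{theorem}
Appendix~\ref{ap:upper} contains the proof. A server could use biased estimates, or process many messages and coordinates jointly. At high accuracy, this gains at most an absolute constant.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $\ssim>0$, then $N_p(\eps)\ge c_0K_p(\ssim/\sn)\,\sn^2/(\mu\eps)$ for all sufficiently small $\eps$.
\item[(ii)] If $p$ is unimodal and $\mu\eps\le c_0\sigma_\eps^2$, then $N_p(\eps)\ge c_0\big(\sigma_\eps^2+\sigma_\eps\sn/\|p\|_\infty\big)/(\mu\eps)$.
\end{enumerate}
\end{theorem}
This is proved in Appendix~\ref{ap:lower}. For $h=\ssim/\sn>0$, Proposition~\ref{prop:basic} gives $K_p(\sigma_\Delta/\sn)\le K_p(h)(1+\zeta\delta^2\Delta/(\mu\ssim^2))$. So the sum in Theorem~\ref{th:upper} is at most $5120K_p(h)\sn^2/(\mu\eps)$ plus a term logarithmic in $1/\eps$, and the two theorems match.

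\begin{corollary}\label{cor:main}
If $\ssim>0$, then for all sufficiently small $\eps$, with absolute constants,
\[
N_p(\eps)=\Theta\Big(K_p\Big(\frac{\ssim}{\sn}\Big)\frac{\sn^2}{\mu\eps}\Big).
\]
\end{corollary}

\section{Analysis of the Decoding Subproblem}
It remains to understand \eqref{eq:K}. Call the noise \emph{removable} if $K_p(h)\to0$ as $h\to0$. By Corollary~\ref{cor:main}, this means that sufficiently similar data make the coefficient of $\sn^2/(\mu\eps)$ arbitrarily small.

\subsection{General Noise}
Let $\varphi(\omega)=\E e^{i\omega\xi}$. Let $\mathcal Z_p$ be the space of real-valued finite linear combinations of the functions
\[
e^{i\omega y}\quad(\omega\in\R,\ \varphi(\omega)=0),\qquad
ye^{i\omega y}\quad(\omega\in\R,\ \varphi(\omega)=\varphi'(\omega)=0).
\]

\begin{theorem}\label{th:zeros}
We have $\displaystyle\lim_{h\to0}K_p(h)=\rho_p:=\inf_{g\in\mathcal Z_p}\E\big(\xi-g(\xi)\big)^2$.
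\end{theorem}
The proof is in Appendix~\ref{ap:zeros}. If $\varphi$ has no real zeros, then $\rho_p=1$ and $K_p(h)=\max\{1,h^2\}$. Hence the leading term of \eqref{eq:aseg} is optimal for Gaussian, Laplace and logistic noise. It is also optimal for centered exponential noise, although that density has a jump, as the uniform one does.

\subsection{Bounded Noise}
For compactly supported $p$, the function $\varphi$ is entire. The relevant property is
\begin{equation}\label{eq:Z}
\text{every complex zero of $\varphi$ is real and has multiplicity at most two.}\tag{Z}
\end{equation}
Recall that $p$ has finite Fisher information if its distributional derivative on $\R$ equals $fp$ for some $f\in L^2(p)$.

\begin{theorem}\label{th:criterion}
Let $p$ be symmetric and unimodal with support $[-c,c]$. Suppose that $p(y)\ge a(c-|y|)^k$ on $(-c,c)$ for some $a>0$ and $k\ge0$. Then the noise is removable if and only if its Fisher information is infinite and \eqref{eq:Z} holds.
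\end{theorem}
Appendix~\ref{ap:criterion} gives the proof. For the normalized sum of $n$ independent identical uniform variables, all zeros are real with multiplicity $n$, and the Fisher information is infinite for $n\le2$. This noise is therefore removable exactly when $n\le2$.

\subsection{Truncated Noise}
Call $p$ \emph{truncated} if it is symmetric and unimodal with support $[-c,c]$, satisfies $p(c-)>0$, and is absolutely continuous on $(-c,c)$ with a derivative of bounded variation. Uniform, truncated Gaussian and truncated Laplace laws are examples. A subscript $p$ on asymptotic notation means that the constants depend only on $p$.

\begin{theorem}\label{th:rate}
Let $p$ be truncated. If \eqref{eq:Z} holds, then $K_p(h)=\Theta_p(h+h^2)$, and one decoder attains this order for all $h$. Otherwise $K_p(h)=\Theta_p(1+h^2)$.
\end{theorem}
The decoder is constructed in Appendix~\ref{ap:rate}. Insert these bounds into Theorem~\ref{th:upper}, using $\sigma_{2^j\eps}\le2^{j/2}\sigma_\eps$ for the product term, and compare with Theorem~\ref{th:lower}. This gives the dichotomy.

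\begin{corollary}\label{cor:dichotomy}
Let $p$ be truncated. If \eqref{eq:Z} holds, in particular for uniform noise, then
\[
N_p(\eps)=\mathcal O_p\Big(\Big(1+\zeta\frac{\delta^2}{\mu^2}\Big)\log\frac{\mu R^2}{\eps}
+\sqrt\zeta\,\frac\delta\mu\cdot\frac{\sn}{\sqrt{\mu\eps}}
+\frac{\ssim^2+\ssim\sn}{\mu\eps}\Big).
\]
For $\mu\eps\le c_0\sigma_\eps^2$, the same expression with the logarithm replaced by $1$ is a lower bound, up to a constant depending on $p$. If \eqref{eq:Z} fails and $\ssim>0$, then for all sufficiently small $\eps$,
\[
N_p(\eps)=\Theta_p\Big(\frac{\ssim^2+\sn^2}{\mu\eps}\Big).
\]
\end{corollary}

Both cases occur within one standard family.

\begin{proposition}\label{prop:laplace}
Let $p$ be the density proportional to $e^{-|y|}$ on $[-b,b]$, rescaled to variance $1$. Then \eqref{eq:Z} holds if and only if $b\le b_*$, where $b_*\in(1.35,1.36)$ is the unique positive solution of
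\[
be^b=\max_{3\pi/2\le\omega\le2\pi}(b\cos\omega-\omega\sin\omega).
\]
\end{proposition}
The zeros are counted in Appendix~\ref{ap:laplace}.

\begin{remark}
The dichotomy is caused by client sampling. Suppose that $\zeta=0$ and that the server may query one client $B=\lceil\sn/\ssim\rceil$ times at the same point. For every truncated law, the coordinatewise midrange is unbiased with total variance $\mathcal O_p(\sn^2/B^2)=\mathcal O_p(\ssim^2)$. The proof of Theorem~\ref{th:upper} then gives the leading term $B\ssim^2/(\mu\eps)$, wherever the zeros lie.
\end{remark}

\section{Conclusion}
With sampled clients, heterogeneity and privacy noise need not add. They multiply for uniform noise and, among truncated laws, exactly for those satisfying \eqref{eq:Z}. The results are theoretical and have three limitations. The lower bounds use large $d$ and $M$. The accuracy below which Corollary~\ref{cor:main} applies depends on $p$ and on the other parameters, and we do not estimate it. Finally, we have not shown that the logarithmic factor in Corollary~\ref{cor:dichotomy} is necessary.

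\appendix

\section{Theorem \ref{th:upper}}\label{ap:upper}
Fix a stage and suppose that $\E\|z_0-x_*\|^2\le\Delta/\mu$. This holds for the first stage. Let $\E_k$ be the expectation given the past and $x_k$, and put $e_k=g_k-\nabla r_1(x_k)$. Since $\psi$ is a decoder, $\E_kg_k=\nabla r(x_k)$. Sum the bound on $\psi$ over the coordinates, and use Assumption~\ref{ass:sim} and $h\sn\ge\ssim$:
\[
\E_k\|e_k\|^2\le A\Big(\sn^2+\frac{\max_m\|\nabla r_m(x_k)-\nabla r_1(x_k)\|^2}{h^2}\Big)
\le5A\sn^2+\frac{8A\zeta\delta^2}{h^2}\|x_k-x_*\|^2.
\]
We have $\zeta\delta^2/h^2\le\mu\sn^2/\Delta$ and $\theta A\sn^2\le\Delta/160$. Therefore
\[
2\theta^2\E_k\|e_k\|^2\le\frac{\theta\Delta}{16}+\frac{\theta\mu}{2}\|x_k-x_*\|^2.
\]
The update gives the identity
\[
2\theta\langle g_k,x_k-x_*\rangle=\|z_k-x_*\|^2-\|z_{k+1}-x_*\|^2+\|z_{k+1}-x_k\|^2-\|z_k-x_k\|^2.
\]
By Line~\ref{line:prox}, $\|z_{k+1}-x_k\|^2\le2\theta^2\|e_k\|^2+\frac12\|z_k-x_k\|^2$. By strong convexity, the conditional mean of the left side of the identity is at least $2\theta(r(x_k)-r(x_*))+\theta\mu\|x_k-x_*\|^2$. Since $\theta\mu\le1$,
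\[
\frac{\theta\mu}2\|x_k-x_*\|^2+\frac12\|z_k-x_k\|^2\ge\frac{\theta\mu}4\|z_k-x_*\|^2.
\]
Together these yield
\[
2\theta\big(r(x_k)-r(x_*)\big)+\E_k\|z_{k+1}-x_*\|^2\le\beta\|z_k-x_*\|^2+\frac{\theta\Delta}{16}.
\]
Sum with weights $\beta^{T-1-k}$. As $\beta^T\le e^{-2}<1/4$, the total weight lies between $3/(\theta\mu)$ and $4/(\theta\mu)$. By convexity,
\[
\frac6\mu\,\E\big[r(\bar x)-r(x_*)\big]+\E\|z_T-x_*\|^2\le\frac{\Delta}{4\mu}+\frac{\Delta}{4\mu}.
\]
This gives the hypothesis for the next stage, and the required accuracy when $\Delta=\eps$. Finally, $T\le9+1280A\sn^2/(\mu\Delta)$. \qed

\section{Theorem \ref{th:lower}}\label{ap:lower}
We first reduce the problem to one coordinate by a hypercube argument of Assouad's type. Put $t=7\sqrt{\mu\eps}/\sn$.

\begin{lemma}\label{lem:reduction}
There is an absolute constant $C_1$ with the following property. Let $\pi_\pm$ be laws on $\R$ with means $\pm t$ and second moments at most $s^2$. Suppose that
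\[
\text{(a) } 3s\sn\le\ssim\qquad\text{or}\qquad\text{(b) } C_1s/t\le\sqrt\zeta\,\delta/\mu.
\]
Put $q_\pm=\pi_\pm*p$ and $\chi=\int(q_+-q_-)^2/(q_++q_-)$. Then $N_p(\eps)>1/(9\chi)$.
\end{lemma}
\begin{proof}
Let $N\le1/(9\chi)$. Fix $M$ with $M-1>\max\{20,10N^2,16s^2/t^2\}$ and put $\lambda=(M-1)/M$. We will let $d\to\infty$; all estimates are uniform over servers.

\emph{Instances.} Draw $v$ uniformly from $\{\pm1\}^d$. Given $v$, draw independent $b_{m,i}\sim\pi_{v_i}$ for $2\le m\le M$ and $i\le d$. Let $\bar b$ be the mean of $b_2,\dots,b_M$. By the law of large numbers, with probability tending to $1$,
\begin{equation}\label{eq:good}
\max_m\|b_m\|\le s\sqrt{2d},\qquad\|\bar b-tv\|\le t\sqrt d/4.
\end{equation}
In both cases the starting point is $0$ and
\[
r(x)=\frac\mu2\|x\|^2+\lambda\gamma\langle\bar b,x\rangle,\qquad x_*=-\frac{\lambda\gamma}\mu\bar b.
\]
Under \eqref{eq:good}, $\|x_*\|\le5t\sn/(4\mu)\le R$. Put $\ell=\lambda t\sn/(4\mu)$.

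In case (a), take $r_1=\frac\mu2\|x\|^2$ and $r_m=r_1+\gamma\langle b_m,x\rangle$. The Hessians coincide. Under \eqref{eq:good}, $\|\nabla r_m-\nabla r\|\le2\sqrt2\,s\sn\le\ssim$ for all $m$.

In case (b), fix a smooth $G\colon\R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1,\infty)$. Take $r_1=0$ and
\[
r_m(x)=\frac{r(x)}\lambda+\gamma\,G\Big(\frac{\|x-x_*\|^2}{\ell^2}\Big)\langle b_m-\bar b,x-x_*\rangle,\qquad m\ge2.
\]
These functions average to $r$. The Hessian of the last term has norm at most an absolute constant times $\gamma\|b_m-\bar b\|/\ell$. Under \eqref{eq:good} this ratio is at most $13\mu s/t$. Since $s\ge t$, a suitable $C_1$ gives $\|\nabla^2(r_m-r)\|\le C_1\mu s/t\le\sqrt\zeta\,\delta$ for all $m\ge1$. Also $\nabla(r_m-r)(x_*)=0$. Hence Assumption~\ref{ass:sim} holds.

In either case, the message at a point with $\|x-x_*\|\ge\ell$ equals a known multiple of $x$ plus $\gamma(b_m+\boldsymbol\xi)$.

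\emph{An ideal run.} Run the server with messages given by this last formula at every point. With probability at least $0.95$, the $N$ sampled indices are distinct. Condition on such indices and on the seed of the server. The $N$ queries and the output are then functions of $W_1,\dots,W_d$, where $W_i\in\R^N$ lists the $i$-th coordinates of the vectors $b_m+\boldsymbol\xi$. The pairs $(v_i,W_i)$ are i.i.d., and $W_i\sim q_{v_i}^{\otimes N}$ given $v_i$. Subadditivity of the squared Hellinger distance gives
\[
\mathrm{TV}(q_+^{\otimes N},q_-^{\otimes N})^2\le N\int(\sqrt{q_+}-\sqrt{q_-})^2\le N\chi\le\frac19.
\]
Thus $\eta_i=\min_\pm\mathbb P(v_i=\pm1\mid W_i)$ has mean at least $1/3$.

Let $x$ be one of the $N+1$ points and put $\hat b=-\mu x/(\lambda\gamma)$. Given all $W_i$, the events $\{\hat b_iv_i\le0\}$ are independent and have probabilities at least $\eta_i$. Apply Chebyshev's inequality to $\sum_i\eta_i$, and then conditionally to the number of these events. With probability $1-\mathcal O(1/d)$, at least $d/4$ of them occur. Then $\|\hat b-tv\|\ge t\sqrt d/2$, which with \eqref{eq:good} gives $\|x-x_*\|\ge\ell$.

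\emph{The real run.} For large $d$, with probability at least $0.9$, \eqref{eq:good} holds and all $N+1$ points are at distance at least $\ell$ from $x_*$. On this event the instance is admissible and the real run coincides with the ideal one. So some admissible instance has expected error at least $0.9\,\mu\ell^2/2=0.9\lambda^2\cdot49\eps/32>\eps$.
\end{proof}

\paragraph{Proof of (ii).} Take $s=\max\{\ssim/(3\sn),\ \sqrt\zeta\,\delta t/(C_1\mu)\}$. This is $\Theta(\sigma_\eps/\sn)$, so $s\ge t$ if $c_0$ is small. Let $\pi_\pm$ be the laws on $\{-s,s\}$ with means $\pm t$. A unimodal density has total variation $2\|p\|_\infty$, so
\begin{equation}\label{eq:shift}
\|p(\cdot-s)-p(\cdot+s)\|_1\le\min\{2,\,4s\|p\|_\infty\}.
\end{equation}
Since $\chi\le(t/s)^2\|p(\cdot-s)-p(\cdot+s)\|_1$, Lemma~\ref{lem:reduction} gives the claim. \qed

\medskip
For part (i), and again in Appendix~\ref{ap:zeros}, we use the probability density $w(y)=\frac32(1+|y|)^{-4}$, whose second moment is $1$, and the space $H=L^2(w)$. The ratio $w(y-u)/w(y)$ lies between $(1+|u|)^{-4}$ and $(1+|u|)^4$. With Assumption~\ref{ass:noise}, this has three consequences:
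\begin{itemize}
\item $w*p$ lies between two positive multiples of $w$;
\item $p(\cdot-u)\le C'(1+|u|)^4w$ for a constant $C'$;
\item translation by $u$ has norm at most $(1+|u|)^2$ on $H$, and is strongly continuous in $u$.
\end{itemize}
Hence the decoders lying in $H$ form a nonempty closed affine set $\mathcal U$. Every decoder with a finite supremum in \eqref{eq:K} belongs to $\mathcal U$, as one sees by integrating over $u\sim w$.

\begin{lemma}\label{lem:dual}
For each $h>0$ and all sufficiently small $t>0$, there are laws $\pi_\pm$ with means $\pm t$, second moments at most $2h^2$, and $\chi\le14t^2/K_p(h)$.
\end{lemma}
\begin{proof}
Write $K=K_p(h)$ and $\tau=\min\{1,h^2\}$. Consider the continuous convex functionals on $H$
\[
\Phi_\circ(\psi)=\tau\int\psi^2\,(w*p),\qquad\Phi_u(\psi)=\frac{\E\psi(u+\xi)^2}{1+u^2/h^2}.
\]
The sets $\{\psi\in\mathcal U:\Phi_\circ(\psi)\le K/2,\ \Phi_u(\psi)\le K/2\}$, $u\in\R$, are weakly compact. By the definition of $K$ their intersection is empty. So it is already empty for finitely many points $u_1,\dots,u_n$. Separation in $\R^{n+1}$ gives convex weights $\alpha_j$ with $\alpha_0\Phi_\circ+\sum_{j\ge1}\alpha_j\Phi_{u_j}\ge K/2$ on $\mathcal U$.

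The left side equals $\int\psi^2(\pi'*p)$, where $\pi'$ consists of the density $\alpha_0\tau w$ and atoms of mass $\alpha_j/(1+u_j^2/h^2)$ at $u_j$. This measure has mass at most $1$ and second moment at most $h^2$. Let $\pi$ be the average of $\pi'$, its reflection and $\tau w$, completed to a probability law by an atom at $0$. Then $\pi$ has mean $0$ and second moment at most $h^2$. For $q=\pi*p$ we have $L^2(q)\subset H$ and
\begin{equation}\label{eq:prior}
\int\psi^2q\ge K/6\qquad\text{for all }\psi\in\mathcal U.
\end{equation}

Suppose that $(\int u\nu(u)\,du)^2\le\frac K7\int(\nu*p)^2/q$ for every bounded compactly supported function $\nu$ with $\int\nu=0$. Then $(\nu*p)/q\mapsto\int u\nu$ is a well-defined linear functional on a subspace of $L^2(q)$, of norm at most $\sqrt{K/7}$. By the Riesz theorem there is $\psi$ with $\int\psi^2q\le K/7$ and
\[
\int\nu(u)\big(\E\psi(u+\xi)-u\big)\,du=0\qquad\text{for all such }\nu.
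\]
The function in parentheses is continuous, so it equals a constant $k$. Integrating against $\pi$ gives $k=\int\psi q$. Thus $\psi-k\in\mathcal U$ and $\int(\psi-k)^2q\le K/7$, which contradicts \eqref{eq:prior}.

Therefore some such $\nu$ has $\int u\nu=1$ and $\int(\nu*p)^2/q\le7/K$. For small $t$ we have $t|\nu|\le\tau w/3$. Then $\pi_\pm=\pi\pm t\nu$ are probability laws, are bounded by $2\pi$, and have means $\pm t$. Finally, $\chi=2t^2\int(\nu*p)^2/q$.
\end{proof}

\paragraph{Proof of (i).} Let $h=\ssim/\sn$. Apply Lemma~\ref{lem:dual} at $h/5$, and then Lemma~\ref{lem:reduction}(a) with $s=h/3$, noting that $2(h/5)^2\le s^2$. We get $N_p(\eps)>K_p(h/5)/(126t^2)$. By Proposition~\ref{prop:basic}, $K_p(h/5)\ge K_p(h)/25$. \qed

\section{Theorem \ref{th:zeros}}\label{ap:zeros}
For real $\omega$,
\[
\E e^{i\omega(u+\xi)}=e^{i\omega u}\varphi(\omega),\qquad
\E(u+\xi)e^{i\omega(u+\xi)}=e^{i\omega u}\big(u\varphi(\omega)-i\varphi'(\omega)\big).
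\]
So $\psi(y)=y-g(y)$ is a decoder for each $g\in\mathcal Z_p$. It satisfies $|\psi(u+y)-\psi(y)|\le C_g|u|(1+|y|)$. The Minkowski and Cauchy--Schwarz inequalities give
\[
\E\psi(u+\xi)^2\le\Big(\sqrt{\E\psi(\xi)^2}+2C_g|u|\Big)^2\le\big(\E\psi(\xi)^2+4C_g^2h^2\big)(1+u^2/h^2).
\]
Hence $\lim_{h\to0}K_p(h)\le\rho_p$.

For the reverse inequality, take $u=0$ in \eqref{eq:K}. It suffices to prove $\E\psi(\xi)^2\ge\rho_p$ for $\psi\in\mathcal U$. The function $g(y)=y-\psi(y)$ lies in $H$ and satisfies $\E g(u+\xi)=0$ for all $u$. Let $k$ be a real Schwartz function with integral $1$ and compactly supported Fourier transform. Put $g_n=g*(nk(n\,\cdot))$. By the properties of translations, $g_n\to g$ in $H$, and hence in $L^2(p)$.

We still have $\E g_n(u+\xi)=0$ for all $u$. With the convention $\hat g(\omega)=\int g(y)e^{-i\omega y}dy$, this says that $\varphi\,\hat g_n=0$ as a tempered distribution. The support of $\hat g_n$ is compact. The function $\varphi$ is analytic near $\R$ and $\varphi(0)=1$, so it has finitely many zeros on that support. It follows that
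\[
g_n(y)=\sum_jP_j(y)e^{i\omega_jy},
\]
a finite sum over real zeros of $\varphi$, in which each polynomial $P_j$ has degree less than the multiplicity of $\omega_j$.

Suppose that the largest degree is $D\ge2$. Then $g_n(y)/y^D$ is a nonzero trigonometric sum plus $\mathcal O(1/y)$. Such a sum has positive mean square, so $\int_1^\infty g_n^2y^{-4}\ge\int_1^\infty g_n^2y^{-2D}=\infty$. This contradicts $g_n\in H$. Thus $g_n\in\mathcal Z_p$, and $\E\psi(\xi)^2=\lim_n\E(\xi-g_n(\xi))^2\ge\rho_p$. \qed

\section{Theorem \ref{th:criterion}}\label{ap:criterion}
Let $\mathcal F$ be the space of entire functions $F(\omega)=\int f(y)e^{i\omega y}p(y)\,dy$ with complex $f\in L^2(p)$. It contains $\varphi$. It contains $\omega\varphi(\omega)$ exactly when the Fisher information is finite. Call $F\in\mathcal F$ an \emph{annihilator} if it vanishes at every real zero of $\varphi$, and to second order at every multiple real zero. By Theorem~\ref{th:zeros} and orthogonality in $L^2(p)$,
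\begin{equation}\label{eq:annihilator}
\text{the noise is removable}\iff F'(0)=0\text{ for every annihilator }F.
\end{equation}

\begin{lemma}\label{lem:divide}
If $F\in\mathcal F$ and $F(z)=0$ for some $z\in\mathbb C$, then $F(\omega)/(\omega-z)\in\mathcal F$.
\end{lemma}
\begin{proof}
For $|y|\le c$, put
\[
G(y)=\int_{-c}^ye^{iz(x-y)}f(x)p(x)\,dx=-\int_y^ce^{iz(x-y)}f(x)p(x)\,dx.
\]
Use the first expression for $y\le0$ and the second for $y\ge0$. Cauchy--Schwarz and unimodality give $|G(y)|^2\le c\,e^{4c|z|}\|f\|_{L^2(p)}^2\,p(y)$, so $G/p\in L^2(p)$. Since $G(\pm c)=0$ and $G'=fp-izG$, integration by parts gives $\int Ge^{i\omega y}dy=iF(\omega)/(\omega-z)$.
\end{proof}

\paragraph{Necessity.} Recall that $\varphi(0)=1$ and $\varphi'(0)=0$. If the Fisher information is finite, then $\omega\varphi(\omega)$ is an annihilator with derivative $1$ at $0$. If $z$ is a nonreal zero, or a real zero of multiplicity at least three, then $\varphi(\omega)/(\omega-z)$ is an annihilator with derivative $-1/z^2$ at $0$. In each case \eqref{eq:annihilator} shows that the noise is not removable.

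\paragraph{Sufficiency.} Let $F$ be an annihilator. By \eqref{eq:Z}, $Q=F/\varphi$ is entire. As an entire quotient of functions of order at most one, it has order at most one.

The function $U(z)=c\operatorname{Im}z-\log|\varphi(z)|$ is nonnegative in the upper half-plane, and it is harmonic there by \eqref{eq:Z}. Moreover $|Q(\pm z)|\le\|f\|_{L^2(p)}e^{U(z)}$, because $\varphi$ is even. For large $s>0$,
\[
\varphi(is)=\E e^{-s\xi}\ge e^{cs-1}\,\mathbb P(\xi<-c+1/s)\ge\frac{a\,e^{cs-1}}{(k+1)s^{k+1}}.
\]
So $U(is)=\mathcal O(\log s)$. Harnack's inequality, applied to $z\mapsto U(sz)$, gives the same order at $se^{i\pi/4}$ and $se^{3i\pi/4}$. Thus $Q$ grows at most polynomially on the four diagonal rays. By the Phragm\'en--Lindel\"of principle in the four sectors between them, $Q$ is a polynomial.

Suppose that $Q$ is not constant. Use Lemma~\ref{lem:divide} to divide out all its roots but one. We get $(\omega-z)\varphi(\omega)\in\mathcal F$ for some $z$, and hence $\omega\varphi(\omega)\in\mathcal F$. This is impossible when the Fisher information is infinite. So $F$ is a multiple of $\varphi$, and $F'(0)=0$. \qed

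\section{Theorem \ref{th:rate}}\label{ap:rate}
If \eqref{eq:Z} fails, Theorem~\ref{th:criterion} with $k=0$ gives $\rho_p>0$, and Proposition~\ref{prop:basic} gives $K_p(h)=\Theta_p(1+h^2)$.

Next, let a decoder have supremum $A$ in \eqref{eq:K}. By Cauchy--Schwarz and \eqref{eq:shift},
\[
4h^2=\Big(\int\psi(y)\big(p(y-h)-p(y+h)\big)dy\Big)^2\le4A\cdot4h\|p\|_\infty.
\]
So $K_p(h)\ge\max\{h^2,\,h/(4\|p\|_\infty)\}$. It remains to construct a matching decoder under \eqref{eq:Z}.

\emph{The transform.} Put $p_0=p(\cdot-c)$ and $a=p(c-)$, and define
\[
L(s)=s\int_0^{2c}p_0(x)e^{-sx}dx=se^{-cs}\varphi(is).
\]
Integrating by parts twice gives
\begin{equation}\label{eq:L}
L(s)=a(1-e^{-2cs})+\mathcal O_p(1/|s|),\qquad\operatorname{Re}s\ge-1.
\end{equation}
By \eqref{eq:Z}, all poles of $1/(sL(s))$ lie on the imaginary axis and have order at most two. Apply Rouch\'e's theorem and Cauchy's estimate to \eqref{eq:L} in small discs around the points $i\pi k/c$. Apart from finitely many, the poles are simple points $s_k$, indexed by the integers $k$ of large modulus, with
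\[
s_k=i\pi k/c+\mathcal O_p(1/|k|),\qquad L'(s_k)=2ac+\mathcal O_p(1/|k|).
\]

On the circles $\Gamma_n=\{|s|=\pi(n+\frac12)/c\}$ with $n$ large, $|L|$ is bounded below uniformly in $n$. On their right halves this follows from \eqref{eq:L}, and on their left halves from $L(-s)=-e^{2cs}L(s)$. Hence $\oint_{\Gamma_n}\frac{dz}{zL(z)(z-s)}\to0$ for fixed $s$. By the residue theorem, $1/(sL(s))$ is the limit of the sums of its principal parts inside $\Gamma_n$.

\emph{Inversion.} For $u\ge0$, let $\phi_n(u)$ be the sum of the residues of $e^{su}/(sL(s))$ inside $\Gamma_n$. This function is real, and its Laplace transform is the sum of those principal parts. Each of the finitely many exceptional poles contributes $\mathcal O_p(1+u)$. Since $s_k$ is purely imaginary, it contributes
\[
\frac{e^{s_ku}}{s_kL'(s_k)}=\frac{e^{i\pi ku/c}}{2\pi iak}+\mathcal O_p\Big(\frac{1+u}{k^2}\Big).
\]
Pair the terms $k$ and $-k$. The series $\sum_{k\ge1}\sin(kx)/k$ converges everywhere and has uniformly bounded partial sums. Therefore $\phi_n$ converges pointwise to a function $\phi$, and $|\phi_n(u)|\le C_p(1+u)$ for all $n$.

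Set $\phi=0$ on $(-\infty,0)$. By dominated convergence, $\phi$ has Laplace transform $1/(sL(s))$ for $\operatorname{Re}s>0$. So the continuous function $\phi*p_0$ has transform $1/s^2$, which means that $(\phi*p_0)(u)=\max\{u,0\}$.

\emph{The decoder.} Define $\psi(y)=\phi(y-c)-\phi(-y-c)$. Both $c-\xi$ and $c+\xi$ have density $p_0$, so
\[
\E\psi(u+\xi)=\max\{u,0\}-\max\{-u,0\}=u.
\]
The function $\psi$ vanishes on $(-c,c)$ and grows at most linearly. Also $\mathbb P(|u+\xi|\ge c)\le\min\{1,|u|\,\|p\|_\infty\}$. Hence $\E\psi(u+\xi)^2=\mathcal O_p(|u|+u^2)$, and \eqref{eq:amgm} gives $K_p(h)=\mathcal O_p(h+h^2)$. \qed

\section{Proposition \ref{prop:laplace}}\label{ap:laplace}
Rescaling does not affect \eqref{eq:Z}, so take the density proportional to $e^{-b|y|}$ on $[-1,1]$. Its characteristic function is a constant multiple of
\[
\frac{be^b-S(\omega)}{b^2+\omega^2},\qquad S(\omega)=b\cos\omega-\omega\sin\omega.
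\]
Consider the square $|\operatorname{Re}\omega|,|\operatorname{Im}\omega|\le(2n+\frac12)\pi$ with $n$ large. On its boundary $|\sin\omega|\ge1$ and $|\cot\omega|\le2$. By Rouch\'e's theorem, the numerator has as many zeros inside as $\omega\sin\omega$, namely $4n+2$. So $\varphi$ has $4n$ zeros there. Thus all zeros of $\varphi$ are real exactly when, for all large $n$, the equation $S=be^b$ has $2n$ roots in $(0,(2n+\frac12)\pi)$, counted with multiplicity.

The positive critical points of $S$ solve $\tan\omega=-\omega/(b+1)$. They are nondegenerate, and there is exactly one in each interval $((j-\frac12)\pi,j\pi)$, $j\ge1$, and no others. In particular, real roots have multiplicity at most two. Odd $j$ give negative minima. Even $j=2l$ give maxima $H_l$, which increase with $l$ because $S(\omega+2\pi)=S(\omega)-2\pi\sin\omega$.

We have $S(0)=b<be^b$ and $S((2n+\frac12)\pi)<0$. So each $l\le n$ contributes two roots if $H_l\ge be^b$, and none otherwise. Hence \eqref{eq:Z} is equivalent to
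\[
e^b\le\frac{H_1}b=\max_{3\pi/2\le\omega\le2\pi}\Big(\cos\omega-\frac\omega b\sin\omega\Big).
\]
As $b$ grows, the left side increases to infinity and the right side decreases from infinity. They meet at a unique point $b_*$. At $b=1.35$ we have $H_1\approx5.237$ and $be^b\approx5.208$. At $b=1.36$ we have $H_1\approx5.241$ and $be^b\approx5.299$. \qed

\end{document}
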